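# Can Ridge Shrinkage Explore? The Regret of Residual Bootstrap Exploration in Stochastic Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `LinReBoot` of Wu, Wang, Li and Cheng explores by re-sampling the residuals of a ridge regression, with no artificial data. We ask how much exploration the ridge shrinkage supplies, and answer the question for Gaussian rewards and Gaussian weights. With fixed tuning, almost every instance has one of three expected regrets:
$$O(\log n),\qquad n\exp\{-\Theta((\log n)^{1/3}\log\log n)\},\qquad n/(\log n)^{\Theta(1)}.$$
An $\ell_{2/3}$ minimization problem over the arm features decides which one occurs. For linearly independent features, it also gives the exact constant in the second rate. We then let the weight variance grow with the horizon. For $K$ arms and $n\ge 4^K$, the best worst-case regret is $2^{K/2}\sqrt n$, up to factors polynomial in $K$ and $\log n$. The lower bound already holds in dimension two.

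## 1 Introduction

In a stochastic linear bandit, an agent repeatedly chooses among $K$ feature vectors and observes rewards whose means are linear in the features. Bootstrap methods are attractive here because the data decide how much to explore. Their weakness is that a few unlucky observations can look conclusive. The usual remedy is artificial data. For example, the multi-armed algorithm `ReBoot` (Wang et al., 2020) gives every arm two pseudo residuals.

Its linear successor `LinReBoot` (Wu et al., 2022) has none. Its authors suggest, in their Remark 1, that the shrinkage of the ridge estimator supplies exploration. This is plausible: a ridge fit does not interpolate, so an arm can have nonzero residuals even when all its rewards agree. **On which instances, and to what extent, can ridge shrinkage do the job of pseudo residuals?**

**Contributions.** We analyze the algorithm exactly as it was proposed.

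- We classify the regret under fixed tuning on almost every instance (Theorem 5.1). Shrinkage obstructs a false parameter unless that parameter is an orthogonal projection of the true one onto a span of arms. When shrinkage does act, it forces order $(\log n)^{1/3}$ pulls of the misjudged arms. This changes the regret rate but leaves it at $n^{1-o(1)}$.
- We show that weights of standard deviation $\Theta(\log n)$ give regret $O(\log^3 n)$ on every bounded instance. The mechanism is that a neglected arm gets pulled when all of its rivals draw negative perturbations.
- This mechanism has a cost exponential in $K$, and we prove that no choice of weight variance avoids it (Theorem 5.2).

**Related Works.** To our knowledge, the only earlier regret analysis of `LinReBoot` is the conditional $\tilde O(d\sqrt n)$ bound of Wu et al. (2022), which we discuss in Remark 1. Wang et al. (2020) observed in simulations that the multi-armed residual bootstrap fails without pseudo residuals. Kveton et al. (2019) and Wan et al. (2023) proved linear regret for other unaided bootstraps, using ties among Bernoulli rewards.

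Two works are closest to our analysis. Honda and Takemura (2014) showed that atypically small sample variances give Thompson sampling polynomial regret under some priors. Our lower bounds use the same kind of event. Slivkins, Xu and Zuo (2025) introduced *decoys* and showed that they separate logarithmic from linear regret for the greedy algorithm on finite model classes. We borrow this notion. For `LinReBoot`, the instances with a decoy split into two further classes, and we determine the rate in each.

Li et al. (2026) study exploration induced by early stopping and suggest that ridge penalties are less suited to this purpose. Ben Yahmed et al. (2026) study `LinUCB` with undersized confidence widths. Neither treats residual-driven perturbations.

**Notations.** Let $[K]=\{1,\dots,K\}$ and $L=\log n$, and let $\Phi$ be the standard normal distribution function. For $A\subseteq[K]$, let $U_A=\operatorname{span}\{x_k:k\in A\}$, with orthogonal projection $P_A$. Positive constants $c,C$ may change from line to line and never depend on $n$. In Theorem 5.2 and its proof they are absolute.

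## 2 Stochastic Linear Bandit

**Actions and rewards.** There are $K\ge2$ distinct features $x_1,\dots,x_K\in\mathbb R^d$ with means $\mu_k=x_k^\top\theta$. The $i$-th pull of arm $k$ returns $r_{k,i}\sim N(\mu_k,1)$. These variables are independent, and we call $(r_{k,i})$ the *reward table*.

**Regret.** Arm 1 is the unique optimal arm. Put $\Delta_k=\mu_1-\mu_k$ and $\Delta_{\min}=\min_{k\ne1}\Delta_k$. If $I_t$ is the arm pulled in round $t$, the expected regret is $R_n=\mathbb E\sum_{t\le n}\Delta_{I_t}$. We always take $n\ge\max(K,3)$.

For $j\ne1$ and $j\in A\subseteq B\subseteq[K]$, consider the linear system
$$\mathcal P(j,A,B):\qquad \vartheta\in U_B,\qquad x_k^\top\vartheta=\mu_k\ \ (k\in A),\qquad x_k^\top\vartheta\le\mu_j\ \ (k\ne j).$$

**Assumption 1** (No forced ties). Every solvable system $\mathcal P(j,A,B)$ has a solution at which all the inequalities are strict.

This holds for almost every instance (Lemma 5.6). Theorem 5.2 does not need it.

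## 3 Residual Bootstrap Exploration

### 3.1 `LinReBoot` Algorithm

The parameters are a ridge penalty $\lambda>0$ and a weight variance $\sigma_\omega^2>0$. The first $K$ rounds pull each arm once. In a later round, let $s_k$ be the current count of arm $k$. Let $\bar r_k$ be its sample mean and $W_k=\sum_{i\le s_k}(r_{k,i}-\bar r_k)^2$. We write $\bar r_{k,s}$ and $W_{k,s}$ for their values at count $s$. The algorithm computes
$$V=\lambda I+\sum_k s_kx_kx_k^\top,\qquad \hat\theta=V^{-1}\sum_k s_k\bar r_kx_k,\qquad \hat\mu_k=x_k^\top\hat\theta .$$
It draws fresh independent weights $\omega_{k,i}\sim N(0,\sigma_\omega^2)$ and pulls the arm with the largest index
$$\tilde\mu_k=\hat\mu_k+\frac1{s_k}\sum_{i\le s_k}\omega_{k,i}(r_{k,i}-\hat\mu_k).$$

### 3.2 Shrinkage in the Residuals

Define the *misfit* $b_k=\bar r_k-\hat\mu_k$ and the *dual coefficient* $\hat a_k=s_kb_k/\lambda$. The normal equations say that $\hat\theta=\sum_k\hat a_kx_k$. We may write $\tilde\mu_k=\hat\mu_k+\tau_kZ_{k,t}$, where the $Z_{k,t}$ are independent standard normals and
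$$\tau_k^2=\sigma_\omega^2\,\frac{W_k+s_kb_k^2}{s_k^2}=\sigma_\omega^2\left(\frac{W_k}{s_k^2}+\frac{\lambda^2\hat a_k^2}{s_k^3}\right).\tag{1}$$
When $s_k=1$, the misfit $b_k$ is affine in $r_{k,1}$ with slope $1-x_k^\top V^{-1}x_k>0$. Hence, almost surely, every $\tau_k$ is positive and the indices never tie.

We write $\mathbb E_r$ for expectation given the reward table. We write $\mathbb P_t$ for probability given the table and the perturbations before round $t$. A round is *$y$-low* if $\max_k\tilde\mu_k\le y$.

## 4 Decoy Design

**Decoys.** Let $\vartheta\in U_{[K]}$ and $\nu_k=x_k^\top\vartheta$. We call $\vartheta$ a *decoy* with *leader* $j\ne1$ if $\nu_j=\mu_j$ and $\nu_k<\mu_j$ for all $k\ne j$. Its correctly judged arms are $A(\vartheta)=\{k:\nu_k=\mu_k\}$. Its misjudged arms form the complement $D(\vartheta)$, which contains arm 1.

**Projection decoys.** A decoy is a *projection decoy* if $\vartheta\in U_{A(\vartheta)}$. Equivalently, $\vartheta=P_A\theta$ for some set $A$ containing the leader. When such decoys exist, let $\kappa$ be the least value of $|D(\vartheta)|$ among them.

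**Shrinkage cost.** Define
$$\Gamma=\inf\left\{\sum_{k\in D(\vartheta)}\left(\frac{|a_k|}{\mu_j-\nu_k}\right)^{2/3}:\ \vartheta=\sum_{k=1}^K a_kx_k\text{ is a decoy with leader }j\right\},$$
with $\Gamma=\infty$ if there is no decoy.

Informally, $\Gamma$ arises as follows. An arm with estimated gap $g_k$ is ignored for $n$ rounds only if $g_k\gtrsim\tau_k\sqrt{2L}$. By the second term of (1), this requires
$$s_k\gtrsim(2\sigma_\omega^2\lambda^2L)^{1/3}\,|\hat a_k/g_k|^{2/3}.$$
By the first term of (1), those rewards must also agree to within about $L^{-1/3}$. Each of them costs a factor of about $L^{-1/3}$ in probability.

## 5 Formal Results

### 5.1 Regret of `LinReBoot`

**Theorem 5.1** (Fixed tuning). Fix $\lambda,\sigma_\omega>0$ and an instance satisfying Assumption 1. Let $n\to\infty$.

1. If there is no decoy, then $R_n=O(\log n)$.
2. If there is a decoy but no projection decoy, then $0<\Gamma<\infty$ and, for some constant $C$,
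$$\tfrac13(2\sigma_\omega^2\lambda^2)^{1/3}\,\Gamma-o(1)\ \le\ \frac{\log(n/R_n)}{(\log n)^{1/3}\log\log n}\ \le\ C .$$
If the features are linearly independent, the ratio converges to $\frac13(2\sigma_\omega^2\lambda^2)^{1/3}\Gamma$.
3. If there is a projection decoy, then $\Gamma=0$ and, for some constant $C$,
$$n(\log n)^{-C}\le R_n\le n(\log n)^{-\kappa/2+o(1)}.$$

*Proof.* See Appendices A.1 and A.2.

Let $\mathcal I_{K,d}$ be the class of instances with $\|\theta\|\le1$ and $\|x_k\|\le1$ for all $k$.

**Theorem 5.2** (Best tuning). For $K,d\ge2$ and $n\ge4^K$,
$$\frac{c}{K^{3/2}\log n}\,2^{K/2}\sqrt n\ \le\ \inf_{\sigma_\omega>0,\ 0<\lambda\le1}\ \sup_{\mathcal I_{K,d}}R_n\ \le\ CK^3(\log n)^{3/2}\,2^{K/2}\sqrt n .$$
The upper bound is attained by any $\lambda\le1$ together with $\sigma_\omega=C_02^{K/2}K^2\log n$, where $C_0$ is an absolute constant. This tuning also gives $R_n\le C2^KK^6(\log n)^3/\Delta_{\min}$.

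*Proof.* See Appendix A.3.

In particular, for $d=2$ and $K=\lfloor\log_4n\rfloor$, every such tuning has worst-case regret at least $cn^{3/4}/(\log n)^{5/2}$.

**Remark 1.** The $\tilde O(d\sqrt n)$ bound of Wu et al. (2022) assumes a technical condition, stated in their Appendix A.1. It bounds $s_1^{3/2}$ by $\sigma_\omega^2$, up to constant and logarithmic factors. If the best arm is pulled linearly often, the condition forces $\sigma_\omega$ to be about $n^{3/4}$ or larger. One term of their bound, however, grows as $\sigma_\omega\sqrt n$. Our theorems show that the rate fails without the condition. Their Assumptions 1–3 do not prevent this. In our model those assumptions reduce to $x_1^\top V^{-1}\theta\ne0$ in round $K+1$, which holds almost everywhere and in both instances of Appendix A.3.

### 5.2 Validate Reduction to Traps

Let $\varepsilon>0$ and $z\ge0$. The reward table *contains an $(\varepsilon,z)$-trap* if there are an arm $j\ne1$ and a count vector $s\in[n]^K$ such that, with $g_k=\mu_j+\varepsilon-\hat\mu_k$,

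- $s_j\ge L$ and $|\hat\mu_j-\mu_j|\le\varepsilon$;
- $g_k>0$ for every $k$;
- $z\tau_k<g_k$ whenever $s_k<L$.

**Lemma 5.3.** For a fixed instance, fixed tuning and $\varepsilon>0$, there is $C_\varepsilon$ such that, for all $z\ge0$,
$$R_n\le C_\varepsilon L/\Phi(-z)+Cn\,\mathbb P(\text{the table contains an }(\varepsilon,z)\text{-trap}).$$

*Proof.* See Appendix B.1.

The event on the right involves only the table, so the dynamics of the algorithm have been removed.

### 5.3 Validate Shrinkage Cost

An *$\varepsilon$-decoy* is a triple $(j,A,a)$, with $1\ne j\in A$, such that $\vartheta=\sum_ka_kx_k$ satisfies
$$|x_k^\top\vartheta-\mu_k|\le\varepsilon\ \ (k\in A),\qquad g_k:=\mu_j+\varepsilon-x_k^\top\vartheta>0\ \ (k\in[K]).$$
Its *cost* is $\sum_{k\notin A}|a_k/g_k|^{2/3}$. Let $\Gamma_\varepsilon$ be the infimum of these costs.

**Lemma 5.4.** Under Assumption 1:

(a) If there is no decoy, then there is no $\varepsilon$-decoy for small $\varepsilon$.

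(b) $\liminf_{\varepsilon\to0}\Gamma_\varepsilon\ge\Gamma$.

(c) $\Gamma=0$ if and only if there is a projection decoy.

*Proof.* See Appendix B.2.

### 5.4 Validate Misfit Control

**Lemma 5.5.** There is a constant $C$, depending only on the features, with the following property. For any $\vartheta=\sum_la_lx_l$ and any positive counts, put $\xi_l=\bar r_l-x_l^\top\vartheta$. Then
$$|b_k|\le C\sum_l\min(1,s_l/s_k)\left(|\xi_l|+\lambda|a_l|/s_l\right).$$

*Proof.* See Appendix B.3.

Because this bound is uniform in the counts, the lower bounds need not track the order of the pulls.

### 5.5 Validate Assumption 1

**Lemma 5.6.** Assumption 1 holds for Lebesgue-almost every $(x_1,\dots,x_K,\theta)$.

*Proof.* See Appendix B.4.

## 6 Examples

**Two independent arms.** The only candidate for a projection decoy is $\mu_2x_2/\|x_2\|^2$. If $\mu_2\,x_2^\top(x_2-x_1)>0$, it is a decoy and case 3 holds with $\kappa=1$. If this quantity is negative, case 2 holds. Let $\rho$ be the distance from $x_1$ to the line spanned by $x_2$. Then every decoy has $\mu_2-\nu_1=|a_1|\rho^2-\gamma$ for a fixed $\gamma>0$. Thus $\Gamma=\rho^{-4/3}$ and
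$$R_n=n\exp\left\{-\left(\tfrac13+o(1)\right)\left(2\sigma_\omega^2\lambda^2\rho^{-4}\log n\right)^{1/3}\log\log n\right\}.$$

**Orthonormal arms.** Suppose the means are distinct and nonzero. If the second-best mean is positive, case 3 holds. Otherwise case 2 holds with $\Gamma=1$. Adding a constant to all rewards can therefore change the regret rate.

**Generic unit-norm arms.** If a suboptimal arm $j$ has positive mean, then $\mu_jx_j$ is a projection decoy. For features in general position with $K>d$, a decoy judges at most $d-1$ arms correctly, so $\kappa\ge K-d+1$. The fixed-arm experiments of Wu et al. (2022) have $K=100$ and $d\le20$. The large exponent is consistent with their seeing no failures.

**One dimension.** If $d=1$ and the features are nonzero, any one mean determines $\theta$. Case 1 holds.

## 7 Conclusion

With fixed tuning, ridge shrinkage obstructs every decoy except the projection decoys, but only at the scale of $(\log n)^{1/3}$ pulls. Larger weights restore square-root regret at the price $2^{K/2}$. We have not determined the leading constant in case 2 for dependent features, or the exact power of $\log n$ in case 3. Non-Gaussian noise and time-varying tuning are also outside our results.

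## A Proofs of Main Results

### A.1 Proof of Theorem 5.1: Upper Bounds on Regret

The claims about $\Gamma$ follow from Lemma 5.4(c). Throughout A.1 and A.2, $n$ is large, and constants may depend on the small parameters fixed in each argument.

**Case 1.** An $(\varepsilon,0)$-trap gives the $\varepsilon$-decoy $(j,\{j\},\hat a)$. By Lemma 5.4(a), none exists for small $\varepsilon$. Lemma 5.3 with $z=0$ then gives $R_n=O(L)$.

**A common estimate.** Suppose $z^2\ge cL$ and $1\le\Lambda\le S<L$. Consider a trap in a table belonging to the event $\mathcal G_\Lambda$ of Lemma C.2. Put $A=\{k:s_k>S\}$, which contains $j$. Lemma C.2(a) gives
$$|\hat\mu_k-\mu_k|\le C\sqrt{\Lambda/S}\quad(k\in A),\qquad s_kg_k^2\le C(s_k+\Lambda)\quad(k\in[K]).\tag{2}$$
For $k\notin A$, combining $z\tau_k<g_k$ with (1) and (2) gives
$$W_k+s_kb_k^2\le\frac{Cs_k(s_k+\Lambda)}{L}\le\frac{Cs_kS}{L},\qquad s_k\ge(\sigma_\omega\lambda z)^{2/3}\left|\frac{\hat a_k}{g_k}\right|^{2/3}.\tag{3}$$

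**Case 2.** Fix $\eta\in(0,1)$. By Lemma 5.4(b), choose $\varepsilon$ with $\Gamma_\varepsilon\ge(1-\eta)\Gamma$. Take
$$z^2=2(1-\eta)L,\qquad \Lambda=L^{1/3}(\log L)^2,\qquad S=\Lambda\log L.$$
By (2), $(j,A,\hat a)$ is an $\varepsilon$-decoy. So (3) gives
$$\sum_{k\notin A}s_k\ge N:=(1-\eta)^{4/3}(2\sigma_\omega^2\lambda^2L)^{1/3}\,\Gamma .$$
There are at most $(S+1)^K$ choices of $A$ and $(s_k)_{k\notin A}$. For each choice, apply Lemma C.2(b) to the first bound in (3), using independence across arms. The probability of a trap is at most
$$\mathbb P(\mathcal G_\Lambda^c)+(S+1)^K(CS/L)^{(N-K)/2}\le\exp\{-(\tfrac13-o(1))N\log L\}.$$
The first term of Lemma 5.3 is $n^{1-\eta+o(1)}$, which is negligible. Letting $\eta\to0$ proves the left inequality of case 2.

**Case 3.** There are finitely many pairs $(j,A)$. Choose $\varepsilon$ so small that, for each of them, $\max_kx_k^\top P_A\theta\le\mu_j+2\varepsilon$ implies $\max_kx_k^\top P_A\theta\le\mu_j$. Fix $\eta\in(0,1)$ and an integer $M$ with $\eta(M-1)\ge2K$. Take
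$$z^2=L,\qquad\Lambda=(\log L)^2,\qquad S=L^{1-\eta}.$$

By Lemma C.2(b), the probability that $W_{k,s}\le CsL^{-\eta}$ for some $k$ and some $s\ge M$ is $O(L^{-K})$. Also $\mathbb P(\mathcal G_\Lambda^c)=O(L^{-K})$. Outside these two events, (3) shows that every $k\notin A$ has $s_k<M$. For such $k$ it follows that
$$|\hat a_k|+|r_{k,1}-\hat\mu_k|\le C\sqrt{\Lambda/L}.$$
Since $(I-P_A)\hat\theta=\sum_{k\notin A}\hat a_k(I-P_A)x_k$, this and (2) give
$$\|\hat\theta-P_A\theta\|\le\|(I-P_A)\hat\theta\|+\|P_A(\hat\theta-\theta)\|\le C\sqrt{\Lambda/S}.$$

All $g_k$ are positive, so $P_A\theta$ solves $\mathcal P(j,A,A)$ by the choice of $\varepsilon$. It is the only possible solution, so Assumption 1 makes it a projection decoy. Hence $|A^c|\ge\kappa$. Moreover,
$$|r_{k,1}-x_k^\top P_A\theta|\le C\sqrt{\Lambda/S}\qquad(k\notin A).$$
A union bound over $A$ shows that this has probability at most $C(\Lambda/S)^{\kappa/2}$. Apply Lemma 5.3 and let $\eta\to0$. ∎

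### A.2 Proof of Theorem 5.1: Lower Bounds on Regret

Fix a decoy $\vartheta=\sum_ka_kx_k$ with leader $j$. In this subsection, write $A=A(\vartheta)$, $D=D(\vartheta)$, $g_k=\mu_j-\nu_k$ and $\xi_k=\bar r_k-\nu_k$.

#### Case 2

Fix $\varepsilon\in(0,1)$ with $5\varepsilon<\min_{k\in D}g_k$. Put
$$y=\mu_j-3\varepsilon,\qquad\ell=L^{1/3},\qquad\delta=L^{-1/3}(\log L)^{-1/2}.$$
Positive constants $m_k$, $k\in D$, will be chosen in Step 3.

**Step 1: The reward event.** Let $\mathcal E$ be the event that

- $|r_{k,i}-\nu_k|\le\delta$ for $k\in D$ and $i\le(m_k+\varepsilon)\ell$;
- $|\bar r_{k,s}-\mu_k|\le\max(\varepsilon/s,\delta)$ and $W_{k,s}\le2s$ for $k\in A$ and all $s$.

Apply Lemma C.3 with $w(s)=\max(\varepsilon,\delta s)$. The second condition has probability at least $e^{-C/\delta}=e^{-o(\ell\log L)}$. Each reward in the first condition contributes a factor of at least $c\delta$. Therefore
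$$\mathbb P(\mathcal E)\ge\exp\Big\{-(\tfrac13+o(1))\sum_{k\in D}(m_k+\varepsilon)\,\ell\log L\Big\}.\tag{4}$$
Fix a table in $\mathcal E$. Call a round $t>K$ *admissible* if $s_k\le(m_k+\varepsilon)\ell$ for all $k\in D$. All counts of rounds below refer to admissible rounds.

**Step 2: Poorly fitted rounds and low rounds.** In an admissible round, $|\xi_l|\le\max(\varepsilon/s_l,\delta)\le\varepsilon$ for all $l$. Lemma 5.5 gives
$$|b_k|\le C_1(1/s_k+\delta),\tag{5}$$
where $C_1$ does not depend on $\varepsilon$ or on the $m_k$. In particular, all $\hat\mu_k$ are bounded.

Call the round *fitted* if $\max_k|b_k|\le\varepsilon$. In an unfitted round, some arm has $|b_k|>\varepsilon$. By (5) that arm has $s_k\le2C_1/\varepsilon$, and by (1) it has $\tau_k\ge c$. Lemma C.1(b,c) bounds the expected number of unfitted rounds by a constant.

In a fitted round, $|\hat\mu_k-\nu_k|\le2\varepsilon$ for all $k$. Thus $\hat\mu_j\ge y+\varepsilon$ and $\tau_j^2\le C/s_j$. Lemma C.1(a) gives
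$$\mathbb P_t(y\text{-low})\le2e^{-cs_j}\,\mathbb P_t(I_t=j).$$
By Lemma C.1(c), the expected number of fitted $y$-low rounds is also bounded by a constant.

**Step 3: The misjudged arms stop exploring.** In a fitted round, $|\hat a_k|\le\alpha_k$ for $k\in D$, where $\alpha_k$ is chosen as follows.

- In general, take $\alpha_k=2C_1/\lambda$. This is valid by (5), since $s_k\delta\to0$.
- For linearly independent features, take $\alpha_k=|a_k|+C_2\varepsilon$, with $C_2$ depending only on the features. This is valid because $\hat\mu-\nu=G(\hat a-a)$, where $G$ is the invertible Gram matrix.

Set
$$m_k=\left(\frac{2(1+\varepsilon)\sigma_\omega^2\lambda^2\alpha_k^2}{(g_k-5\varepsilon)^2}\right)^{1/3}.$$
Suppose $k\in D$ has $s_k\ge m_k\ell$ in a fitted round. Then $W_k\le s_k\delta^2$, so (1) gives
$$\tau_k^2\le\frac{(g_k-5\varepsilon)^2+o(1)}{2(1+\varepsilon)L}.$$
Since $y-\hat\mu_k\ge g_k-5\varepsilon$, we get $\mathbb P_t(\tilde\mu_k>y)\le1/n$.

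**Step 4: Conclusion.** Call an admissible round *bad* if it pulls an arm $k\in D$ with $s_k\ge m_k\ell$. A bad round is unfitted, or is fitted and $y$-low, or is fitted with $\tilde\mu_k>y$. By Steps 2 and 3, the expected number of bad rounds is $O(1)$, uniformly over tables in $\mathcal E$.

Leaving the admissible region takes at least $\varepsilon\ell-1$ bad rounds. By Markov's inequality, with probability at least $1/2$ this does not happen by round $n$. Arm 1 is then pulled only $O(\ell)$ times. Hence $R_n\ge cn\,\mathbb P(\mathcal E)$, and (4) gives the right inequality of case 2.

For independent features, let $\varepsilon\to0$ and then take the infimum over decoys. The constant in (4) tends to $\frac13(2\sigma_\omega^2\lambda^2)^{1/3}\Gamma$, which matches A.1. ∎

#### Case 3

Take a projection decoy, represented with $a_k=0$ for $k\in D$. Put $g=\min_{k\in D}g_k$ and $y=\mu_j-g/2$. Integers $M<M'$, independent of $n$, will be chosen in Step 3.

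**Step 1: A second pull for every arm of $A$.** Consider the schedule that pulls the arms of $A$ once each, in a fixed order, directly after round $K$. For now set $r_{k,1}=\nu_k$ for $k\in D$.

At its scheduled round, the misfit of arm $l\in A$ is an affine function of $(r_{l',1},r_{l',2})_{l'\in A}$. It is nonconstant by Section 3.2. So there is a bounded open box of these rewards on which all the scheduled misfits, and all the differences $r_{l,1}-r_{l,2}$, are bounded away from zero. For large $n$ this persists when $|r_{k,1}-\nu_k|\le L^{-1/2}$ for $k\in D$. By (1) and Lemma C.1(b), the algorithm then follows the schedule with probability at least $c$.

**Step 2: The reward event.** Let $\mathcal E$ be the event that

- the first two rewards of the arms of $A$ lie in this box;
- $|r_{k,i}-\nu_k|\le L^{-1/2}$ for $k\in D$ and $i\le M'$;
- for $l\in A$ and all $s\ge2$,
$$|\bar r_{l,s}-\mu_l|\le C/\sqrt{\min(s,L)},\qquad cs\le W_{l,s}\le Cs.\tag{6}$$

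We claim that $\mathbb P(\mathcal E)\ge L^{-C'}$ for some $C'$. For $l\in A$, pair up the noise terms after the second one. Let $u_i$ and $v_i$ be the sum and the difference of the $i$-th pair, each divided by $\sqrt2$. These are independent standard normals.

Apply Lemma C.3 to $(u_i)$ with $w(m)=\max(\sqrt m,m/\sqrt L)$. Its event has probability at least $L^{-C}$. Independently, the event that $m/2\le\sum_{i\le m}v_i^2\le2m$ for all $m$ has positive probability. To see this, use the strong law and constrain finitely many initial terms.

On these two events, the first $s$ noise terms have sum of squares $O(s)$. This bounds $W_{l,s}$ from above, and it bounds any unpaired term by $O(\sqrt s)$. The bound on $\bar r_{l,s}$ follows. Finally, $W_{l,s}\ge\frac12(r_{l,1}-r_{l,2})^2+\sum v_i^2$, where the sum is over completed pairs. This proves (6). The arms of $D$ contribute a factor of at least $(cL^{-1/2})^{KM'}$, and the claim follows.

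**Step 3: Counting bad rounds.** Fix a table in $\mathcal E$ and condition on the schedule being followed. Call a later round *admissible* if $s_k\le M'$ for all $k\in D$. Put $s_*=\min_{l\in A}s_l\ge2$ and $\bar s=\min(s_*,L)$.

In an admissible round, Lemma 5.5 and (1) give
$$|b_k|+|\hat\mu_k-\nu_k|\le C/\sqrt{\bar s}\quad(k\in[K]),\qquad\tau_k^2\le C/(s_k\bar s)\quad(k\in D).$$
Let $l\in A$ be an arm with $s_l=s_*$. By (6) it has $\tau_l^2\ge c/s_*$, so Lemma C.1(b) gives
$$\mathbb P_t(I_t=l)\ge ce^{-C_3s_*}.\tag{7}$$
None of these constants depends on $M$ or $M'$. Choose a constant $M_0$ such that $s_*\ge M_0$ implies $\max_k|\hat\mu_k-\nu_k|\le g/4$.

Call an admissible round *bad* if it pulls an arm $k\in D$ with $s_k\ge M$. There are three possibilities.

- We have $s_*<M_0$. By (7) and Lemma C.1(c), there are $O(1)$ such rounds in expectation.
- We have $s_*\ge M_0$ and the round is $y$-low. Here $\hat\mu_j\ge y+g/4$ and $\tau_j^2\le C/s_j$. As in Step 2 of Case 2, there are $O(1)$ such rounds in expectation.
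- We have $s_*\ge M_0$ and $\tilde\mu_k>y$. This has conditional probability at most $e^{-c_4M\bar s}$. Choose $M$ with $c_4M\ge C_3+1$. If $s_*\ge L$, the probability is at most $1/n$. Otherwise, by (7), it is at most $Ce^{-s_l}\mathbb P_t(I_t=l)$. Lemma C.1(c) again gives an expected total of $O(1)$.

Thus the expected number of bad rounds is at most a constant $C_5$ that does not depend on $M'$. Take $M'=M+\lceil2C_5\rceil$. By Markov's inequality, with probability at least $1/2$ arm 1 is pulled at most $M'$ times. Hence $R_n\ge cn\,\mathbb P(\mathcal E)\ge nL^{-C}$. ∎

### A.3 Proof of Theorem 5.2

We use the events $\mathcal G,\mathcal Z$ and the threshold $s_0=\lceil50L\rceil$ of Lemma C.2. We may take $\beta=\sqrt{17KL}$ there. On $\mathcal G$, every arm has $|\hat\mu_k|\le2\beta$. Call an arm *mature* if $s_k\ge s_0$. On $\mathcal G$, a mature arm satisfies
$$\frac{\sigma_\omega}{2\sqrt{s_k}}\le\tau_k\le2\sigma_\omega\sqrt{K/s_k}.\tag{8}$$

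#### Upper bound

**Step 1: All arms mature.** Let $T=2^{K+3}Ks_0$, and choose $C_0$ so that $\sigma_\omega\ge8K\beta\sqrt{2T}$. Fix a table in $\mathcal G$. Consider a round $t\le K+T\le2T$ in which some arm is immature.

By (8), each mature arm has $\tau_k\ge4K\beta$. Its index is below $-2\beta$ with probability at least $\Phi(-1/K)\ge\frac12(1-1/K)$. A fixed immature arm has index at least $-2\beta$ with probability at least $1/2$. So some immature arm is pulled with probability at least
$$2^{-K}(1-1/K)^{K-1}\ge2^{-K-2}.$$
Fewer than $Ks_0$ such pulls make all arms mature. By comparison with a binomial variable of mean $2Ks_0$, the probability that an immature arm remains after round $K+T$ is at most $e^{-Ks_0/4}\le1/n$.

**Step 2: Regret once all arms are mature.** This step uses only $\sigma_\omega\ge2\beta$. Put $q=7\sigma_\omega\sqrt{KL}$. On $\mathcal G\cap\mathcal Z$, we have $|\tilde\mu_k-\mu_k|\le q/\sqrt{s_k}$ for all $k$. Hence
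$$\Delta_{I_t}=(\tilde\mu_{I_t}-\mu_{I_t})+(\mu_1-\tilde\mu_{I_t})\le\frac q{\sqrt{s_{I_t}}}+\frac q{\sqrt{s_1}}\mathbb I\{\mu_1\text{-low}\}.$$
If $I_t\ne1$, the larger of the two terms is at least $\Delta_{\min}/2$. Therefore
$$\Delta_{I_t}\le\phi(s_{I_t})+\phi(s_1)\mathbb I\{\mu_1\text{-low}\},\qquad\phi(s)=\frac{2q}{\sqrt s}\,\mathbb I\{s\le4q^2/\Delta_{\min}^2\}.$$

On $\mathcal G$, (8) gives $\tau_1\ge\beta/\sqrt{s_1}\ge|\hat\mu_1-\mu_1|$. So $\mathbb P_t(\tilde\mu_1>\mu_1)\ge\Phi(-1)$. By Lemma C.1(a,c), the second terms sum to at most $C\sum_{s\le n}\phi(s)$ in expectation. The first terms are summed directly, arm by arm. The failure events contribute $O(1)$, so
$$R_n\le C\min(n,T)+C\min\left(q\sqrt{Kn},\ Kq^2/\Delta_{\min}\right).$$
Substituting $\sigma_\omega$ and using $\min(n,T)\le\sqrt{nT}$ gives both upper bounds.

#### Lower bound

We may assume that $n$ exceeds an absolute constant. Otherwise $K$ is bounded, and the initial pulls in the first instance below already cost constant regret. Let $\sigma_0=c_02^{K/2}/(K\sqrt L)$, where $c_0$ is a small absolute constant.

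**Small weights: $\sigma_\omega\le\sigma_0$.** Take $x_1=e_1$ and $x_k=c_ke_2$ for $k\ge2$, with distinct $c_k\in[1/2,1]$. Take $\theta=\frac34e_1+\frac12e_2$. All gaps are at least $1/4$.

Run an auxiliary copy of the algorithm on arms $2,\dots,K$ only, with the same rewards and perturbations. By orthogonality, it agrees with the real run until arm 1 is pulled a second time. It is independent of the rewards and perturbations of arm 1.

In the auxiliary run, let $Q=\sum c_{I_t}^2$ and $Y=\sum c_{I_t}\zeta_t$, where $\zeta_t$ is the reward noise and the sums are over past pulls. The second coordinate of $\hat\theta$ is $(Q/2+Y)/(\lambda+Q)$. The process $\exp(-Y/2-Q/8)$ is a martingale in the natural filtration. By Ville's inequality, with probability at least $1-e^{-1/64}$ we have $Y\ge-Q/4-1/32$ at all times. Since $Q\ge1/4$ and $\lambda\le1$, this gives $\hat\mu_k\ge2y$ for all $k\ge2$, where $y=1/160$.

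Consider a round $t$ in which these inequalities hold and the auxiliary table lies in $\mathcal G$. Each index is at most $y$ with probability at most $1/2$. The most pulled arm has count at least $t/(3K)$, so it has $\tau_k^2\le C\sigma_\omega^2K^2L/t$. The probability that any such round is $y$-low is therefore at most
$$2^{2-K}\sum_{t\ge1}\exp\left(-\frac{ct}{\sigma_\omega^2K^2L}\right)\le C2^{-K}\sigma_\omega^2K^2L\le Cc_0^2 .$$
For small $c_0$, with probability at least $1/200$ no auxiliary round up to $n$ is $y$-low.

Independently, with probability at least $c2^{-K/2}$, we have $r_{1,1}\in[-2^{-K/2},0]$ and $\max_{t\le n}|Z_{1,t}|\le3\sqrt L$. While $s_1=1$, this gives
$$\tilde\mu_1\le3\sigma_\omega2^{-K/2}\sqrt L\le3c_0\le y.$$
On both events arm 1 is never pulled again. Since $n\ge4^K$, we get $R_n\ge c2^{-K/2}n\ge c2^{K/2}\sqrt n$.

**Large weights: $\sigma_\omega>\sigma_0$.** Let $\Delta=\sigma_0/(\beta\sqrt n)\le1/2$. Take $x_1=\theta=e_1$ and $x_k=(1-\Delta_k)e_1$, with distinct $\Delta_k\in[\Delta/2,\Delta]$.

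On $\mathcal G$, we have $\hat\mu_1-\hat\mu_2=\Delta_2\hat\mu_1\le2\beta\Delta$. Whenever arm 1 is mature, (8) gives $\tau_1\ge\beta\Delta/2$. In those rounds,
$$\mathbb P_t(I_t\ne1)\ge\mathbb P_t(\tilde\mu_2>\tilde\mu_1)\ge\Phi(-4).$$
Arm 1 is pulled at most $s_0$ times while immature. So on $\mathcal G$, the expected number of suboptimal pulls is at least $\Phi(-4)(n-K-s_0)$. Hence
$$R_n\ge cn\Delta\ge\frac{c\,2^{K/2}\sqrt n}{K^{3/2}L}.\qquad∎$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.3

By Lemma C.2(c), there is $m=C_\varepsilon L\ge L$ such that, on $\mathcal G$,
$$s_k\ge m\quad\Longrightarrow\quad|\hat\mu_k-\mu_k|+3\sqrt L\,\tau_k\le\varepsilon/3 .$$
Pulls of arms with count below $m$, together with the complement of $\mathcal G\cap\mathcal Z$, contribute $O(m)$ regret.

Now consider a round on $\mathcal G\cap\mathcal Z$ that pulls an arm $j\ne1$ with $s_j\ge m$. All indices are at most $\mu_j+\varepsilon/3$. So the round is $y$-low for $y=\mu_j+\varepsilon$, and every arm with $s_k\ge m$ has $\hat\mu_k<y$.

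If every arm with $s_k<m$ has $z\tau_k<y-\hat\mu_k$, then the current counts form a trap. Otherwise, some arm with $s_k<m$ has $\mathbb P_t(\tilde\mu_k>y)\ge\Phi(-z)$. By Lemma C.1(a,c), the expected number of $y$-low rounds of this second kind is at most $Km/\Phi(-z)$. Summing over $j$ completes the proof. ∎

### B.2 Proof of Lemma 5.4

We use two facts about a fixed finite system of linear equations and inequalities. If it can be satisfied with arbitrarily small violation, then it is solvable, by Farkas' lemma. If it is solvable, then the distance from any point to its solution set is at most a constant times the violation at that point (Hoffman, 1952).

Take a sequence of $\varepsilon$-decoys with $\varepsilon\to0$. After passing to a subsequence, $j$ and $A$ are fixed.

(a) The system $\mathcal P(j,A,[K])$ is satisfied with vanishing violation, so it is solvable. By Assumption 1 it has a strict solution, which is a decoy.

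(b) Suppose the costs converge to $\gamma<\infty$. Pass to a subsequence along which each $g_k$ converges in $[0,\infty]$. Let $B=A\cup\{k:\lim g_k>0\}$. The ratios $a_k/g_k$ are bounded for $k\notin A$, so $a_k\to0$ for $k\notin B$.

Thus $(a_k)_{k\in B}$ satisfies $\mathcal P(j,A,B)$, written in terms of coefficients, with vanishing violation. Changing it by $o(1)$ gives an exact solution. Next, move a sufficiently small fraction of the way toward a strict solution. We obtain a decoy $\vartheta'=\sum_{k\in B}a_k'x_k$ with $D(\vartheta')\subseteq A^c$, coefficients $a_k'=a_k+o(1)$ and gaps $g_k'=g_k+o(1)$.

For $k\in B\setminus A$, the gap $g_k$ is bounded away from zero and $a_k/g_k$ is bounded. Hence $a_k'/g_k'-a_k/g_k\to0$, and $\Gamma\le\gamma$.

(c) A projection decoy has a representation of cost zero. Conversely, suppose $\Gamma=0$. A decoy, with $A=A(\vartheta)$, is an $\varepsilon$-decoy of no greater cost for every $\varepsilon>0$. So there is a sequence as above whose costs tend to zero.

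Along it, $|a_k|=o(1+\|\vartheta\|)$ for $k\notin A$. Hence $\|(I-P_A)\vartheta\|=o(1+\|\vartheta\|)$. Also $P_A\vartheta\to P_A\theta$. It follows that $\vartheta\to P_A\theta$, so $P_A\theta$ is the unique solution of $\mathcal P(j,A,A)$. By Assumption 1 it is a projection decoy. ∎

### B.3 Proof of Lemma 5.5

Put $H_{kl}=s_lx_k^\top V^{-1}x_l$. Since $\hat\theta-\vartheta=V^{-1}\sum_l(s_l\xi_l-\lambda a_l)x_l$, we have
$$b_k=\xi_k-\sum_lH_{kl}(\xi_l-\lambda a_l/s_l).$$

The vector $s_lV^{-1}x_l$ solves a weighted least-squares problem. Its rows are $x_1,\dots,x_K,e_1,\dots,e_d$, its weights are $s_1,\dots,s_K,\lambda,\dots,\lambda$, and its response is the $l$-th unit vector. A full-rank weighted least-squares solution is a convex combination of the solutions of the nonsingular $d\times d$ subsystems (Ben-Tal and Teboulle, 1990; see also Stewart, 1989). Those solutions do not depend on the weights. Hence $|H_{kl}|\le C$ uniformly.

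Finally, $s_kH_{kl}=s_lH_{lk}$. So $|H_{kl}|\le C\min(1,s_l/s_k)$, which proves the lemma. ∎

### B.4 Proof of Lemma 5.6

Fix $j\in A\subseteq B$, and let $r=\dim U_B$. For $k\ne j$ put $v_k=P_B(x_k-x_j)$. For almost all features, any $r$ or fewer of these vectors are linearly independent. This is clear if $|B|\ge d$, since then $U_B=\mathbb R^d$. If $|B|<d$, the vectors indexed by $B\setminus\{j\}$ are independent, and the others range freely over $U_B$ once $(x_k)_{k\in B}$ is fixed.

Let $\mathcal C=\{\vartheta\in U_B:v_k^\top\vartheta\le0\text{ for all }k\ne j\}$, and define $\mathcal C^\circ$ with strict inequalities. The system $\mathcal P(j,A,B)$ is solvable exactly when $P_A\theta\in P_A\mathcal C$. It is strictly solvable exactly when $P_A\theta\in P_A\mathcal C^\circ$.

Suppose $\mathcal C^\circ$ is empty. By Gordan's theorem, a nontrivial nonnegative combination of the $v_k$ vanishes. Its support has more than $r$ elements, so it spans $U_B$. Every point of $\mathcal C$ is orthogonal to this support, so $\mathcal C=\{0\}$. Solvability then forces $x_j^\top\theta=0$, which is a null condition on $\theta$.

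Otherwise, $P_A\mathcal C^\circ$ is open and convex in $U_A$, and its closure contains $P_A\mathcal C$. The exceptional values of $P_A\theta$ lie on its boundary, which is null. There are finitely many triples $(j,A,B)$, so Fubini's theorem completes the proof. ∎

## C Supporting Lemmas

### C.1 Counting Rounds

Part (a) below is the standard comparison from the analysis of Thompson sampling (Agrawal and Goyal, 2013).

**Lemma C.1.** Let $t>K$ and $p_k=\mathbb P_t(\tilde\mu_k>y)$.

(a) $p_k\,\mathbb P_t(y\text{-low})\le(1-p_k)\,\mathbb P_t(I_t=k)$.

(b) If $\max_l|\hat\mu_l|\le h$, then $\mathbb P_t(I_t=k)\ge2^{1-K}\Phi(-2h/\tau_k)$.

(c) For any $\phi\ge0$, we have $\mathbb E_r\sum_{t=K+1}^n\phi(s_k)\mathbb P_t(I_t=k)\le\sum_{s=1}^n\phi(s)$.

*Proof.* (a) Let $\pi$ be the probability that all other indices are at most $y$. Then $\mathbb P_t(y\text{-low})=(1-p_k)\pi$ and $\mathbb P_t(I_t=k)\ge p_k\pi$.

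(b) Arm $k$ is pulled if $\tau_kZ_{k,t}>2h$ and all other perturbations are negative.

(c) Arm $k$ is pulled at most once at each value of its count. Now take expectations. ∎

### C.2 Concentration

**Lemma C.2.**

(a) Let $\mathcal G_\Lambda$ be the event that $s(\bar r_{k,s}-\mu_k)^2\le\Lambda$ for all $k$ and all $s\le n$. Then $\mathbb P(\mathcal G_\Lambda^c)\le2K(1+\log_2n)e^{-\Lambda/4}$. On $\mathcal G_\Lambda$, every count vector in $[n]^K$ satisfies
$$s_k(\hat\mu_k-\mu_k)^2+s_kb_k^2\le K\Lambda+\lambda\|\theta\|^2.$$

(b) For $s\ge1$ and $u>0$, we have $\mathbb P(W_{k,s}\le su)\le(2eu)^{(s-1)/2}$.

(c) Let $s_0=\lceil50L\rceil$. Let $\mathcal G$ be the part of $\mathcal G_{16L}$ on which, for all $k$, we have $W_{k,s}\le2s+9L$ for $s\le n$ and $W_{k,s}\ge s/4$ for $s_0\le s\le n$. Let $\mathcal Z=\{\max_{k,\,t\le n}|Z_{k,t}|\le3\sqrt L\}$. Then $\mathbb P(\mathcal G^c)+\mathbb P(\mathcal Z^c)\le6/n$. For any $\beta^2\ge16KL+\lambda\|\theta\|^2$, on $\mathcal G$,
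$$|\hat\mu_k-\mu_k|\le\beta/\sqrt{s_k},\qquad\tau_k^2\le\sigma_\omega^2(2s_k+9L+\beta^2)/s_k^2.$$

*Proof.* (a) For the probability, apply the Gaussian maximal inequality on each block $2^i\le s<2^{i+1}$. For the second claim, let $F(u)=\sum_ks_k(\bar r_k-x_k^\top u)^2+\lambda\|u\|^2$. Then
$$F(\hat\theta)+(\hat\theta-\theta)^\top V(\hat\theta-\theta)=F(\theta)\le K\Lambda+\lambda\|\theta\|^2.$$

(b) The case $s=1$ is trivial. Otherwise $W_{k,s}\sim\chi^2_m$ with $m=s-1\ge s/2$. Chernoff's bound gives $\mathbb P(\chi_m^2\le mx)\le(ex)^{m/2}$.

(c) Each of the events $\chi_m^2\ge m+2\sqrt{mx}+2x$ and $\chi_m^2\le m-2\sqrt{mx}$ has probability at most $e^{-x}$ (Laurent and Massart, 2000). Take $x=3L$ and apply a union bound, together with (a) and the Gaussian tail bound. The final inequalities follow from (a) and (1). ∎

### C.3 Gaussian Walk in a Tube

**Lemma C.3.** Let $\zeta_1,\zeta_2,\dots$ be independent standard normals, and let $w$ be positive and nondecreasing. For an absolute constant $C$,
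$$\mathbb P\Big(\Big|\sum_{i\le s}\zeta_i\Big|\le w(s)\text{ and }\sum_{i\le s}\zeta_i^2\le2s\text{ for all }s\Big)\ge\frac12\exp\Big(-C\sum_{m\ge0}\frac{2^m}{w(2^m)^2}\Big).$$

*Proof.* The averages $s^{-1}\sum_{i\le s}\zeta_i^2$ form a reverse martingale with mean one. By the maximal inequality, they all stay at most 2 with probability at least $1/2$.

Standard Brownian motion stays in $[-x,x]$ up to time 1 with probability at least $e^{-C/x^2}$, for every $x>0$. Hence the event $\max_{s<2^{m+1}}|\sum_{i\le s}\zeta_i|\le w(2^m)$ has probability at least $\exp(-C2^m/w(2^m)^2)$.

All these events are closed, convex and symmetric, and together they imply the event of the lemma. The Gaussian correlation inequality (Royen, 2014) states that two such sets $E,F$ satisfy $\mathbb P(E\cap F)\ge\mathbb P(E)\mathbb P(F)$ under a centered Gaussian measure. Apply it repeatedly to finite truncations and pass to the limit. ∎
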